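# A hybrid ellipsoid-proximal point algorithm for localizing Minty solutions of quasi-analytic variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the Minty variational inequality is solvable, projection and proximal methods find a solution of the variational inequality, but that solution may be unrelated to the Minty solutions. We propose a randomized algorithm for such problems on a convex body. If the mapping is polynomial or quasi-analytic, then with high probability it returns an approximate solution which lies, together with all Minty solutions, in a convex set on which the problem is trivial up to $\varepsilon$. For a gradient mapping this point is an $\varepsilon$-global minimizer. For polynomial mappings, the numbers of exact evaluations, projections and real arithmetic operations are polynomial in the dimension, the degree and the logarithms of $1/\varepsilon$ and of the scale parameters. For a Denjoy–Carleman class on the unit ball, the number of evaluations needed is polynomial in the dimension at every fixed accuracy if and only if the class is quasi-analytic. We also show that deterministic algorithms can need exponentially many evaluations, and that finding a Minty solution itself is NP-hard even for affine mappings known to have one.

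**Key words.** Variational inequality, Minty condition, Proximal point algorithm, Ellipsoid method, Global optimization, Quasi-analytic class.

## 1. Introduction

Let $C\subset\mathbb R^n$ be closed and convex and let $F:C\to\mathbb R^n$ be continuous. The variational inequality $\mathrm{VI}(F,C)$ asks for $z\in C$ with

$$\langle F(z),y-z\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

A Minty solution is a point $x^*\in C$ with

$$\langle F(y),y-x^*\rangle\ge0,\quad\forall y\in C. \tag{1.2}$$

We write $S_M$ for the set of Minty solutions. Each of them solves (1.1). The assumption $S_M\neq\emptyset$ is called the Minty condition.

This condition can replace monotonicity in convergence proofs. Ye and He [1] showed this for a double projection method. Lei and He [2], building on the hybrid method of [3], did so for a proximal point method: every proximal step yields a half-space containing $S_M$, and the next projection uses the most violated half-space found so far. For Lipschitz mappings, [4] combined such cuts with the ellipsoid method and solved (1.1) in time polynomial in $n$ and $\log(1/\varepsilon)$. A resolvent version for set-valued mappings is given in [5].

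These results use $S_M$ to steer the iterates, but guarantee only some solution of (1.1). The difference is clearest when $F=\nabla f$. Then (1.2) says that $f$ is nondecreasing along the rays from $x^*$ [6], so $x^*$ is a global minimizer, whereas (1.1) only says that $z$ is stationary. The method of [2] can converge to a nonoptimal stationary point of a quartic in one variable; see Example 2.1.

Global minimization with polynomial complexity is known under stronger assumptions. Star-convex functions are treated in [7], and $\lambda$-quasar-convex functions in [4], with a cost polynomial in $\log(1/\lambda)$. Both assumptions exclude nonoptimal stationary points. Quasiconvex polynomials may have such points, and [8, 9] construct shallow cuts for them using the convexity of their sublevel sets. Under the Minty condition alone the known results are negative: [4] proved that approximating a Minty solution can take $\Omega(2^n)$ evaluations, and that the dependence on $\lambda$ cannot be removed.

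We determine for which Denjoy–Carleman smoothness classes this obstruction disappears. Call an $\varepsilon$-solution $z$ of (1.1) *$\varepsilon$-linked* if

$$|\langle F(y),z-x^*\rangle|\le\varepsilon,\quad\forall x^*\in S_M,\ \forall y\in[x^*,z]. \tag{1.3}$$

For $F=\nabla f$ this gives $f(z)\le\min_Cf+\varepsilon$. Suppose that $S_M\ne\emptyset$, that $C$ lies in the unit ball and contains a ball of radius $\rho$, and that $\|F\|\le1$ on $C$. We prove the following.

(i) If $F$ is a polynomial mapping of degree $r$, accessed only through its values, an $\varepsilon$-linked solution is found with high probability in
$$O\big(n^2(r\ln n+\ln(1/(\rho\varepsilon)))\big)$$
iterations (Theorems 3.1 and 3.2). In particular, a polynomial that is nondecreasing along the rays from an unknown point is minimized globally, whatever its other stationary points are.

(ii) Let $C$ be the unit ball, and bound the $k$th directional derivatives of $F$ by $\mu_1\cdots\mu_k$, where $1\le\mu_1\le\mu_2\le\cdots$. If $\sum1/\mu_k=\infty$, then $O(n^2\ln^2n)$ evaluations suffice for each fixed $\varepsilon$. If $\sum1/\mu_k<\infty$, then $\Omega(2^n)$ evaluations are necessary for some fixed $\varepsilon$ (Theorem 3.3). The dividing line is the Denjoy–Carleman condition for quasi-analyticity.

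(iii) In (i) and in the quasi-analytic case of (ii), the output approximates a Minty solution whenever that solution is an isolated interior zero of $F$, or satisfies (1.2) strictly in a punctured neighborhood (Corollary 3.1). Without such a condition, approximating a Minty solution is NP-hard already for affine $F$ (Theorem 3.5).

(iv) No deterministic evaluation-based algorithm attains a polynomial bound in (i) (Theorem 3.4).

To our knowledge, (i) is the first polynomial bound for the global minimization of polynomials under the Minty condition alone. Our upper bounds count exact evaluations of $F$, projections onto $C$ and real arithmetic operations. We do not analyze rounding errors, and we do not claim that the dependence on $\varepsilon$ is optimal.

The algorithm applies the inexact proximal step of [2] at random points near the center of an ellipsoid containing $S_M$. It stops only when several such points in a row are approximate solutions. The approximate solutions then occupy half of a small concentric ellipsoid, with high probability. This is an exponentially small part of the whole ellipsoid, but we show that it occupies a fraction of order $n^{-2}$ of some segment issuing from any given point. A one-dimensional Remez inequality then extends the information to the whole feasible part of the ellipsoid.

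Several ingredients are known. The strict cuts and the volume argument follow [4], the shallow-cut update is classical [10], and random sampling inside an ellipsoid method is used in [7]. The segment argument adapts an idea of Brudnyi and Ganzburg [11]. Remez inequalities for quasi-analytic classes are due to Nazarov, Sodin and Volberg [12], following Bang [13]; we prove the version that we need by their method.

Section 2 contains the definitions and the one-dimensional estimates. Section 3 presents the algorithm, its complexity and the lower bounds.

## 2. Preliminaries

We write $\mathbb B$ for the closed unit ball, $V_n$ for its volume and $\Pi_C$ for the projection onto $C$. The upper bounds use the following assumption. For $n\ge2$, every Lipschitz problem on a convex body satisfies it after scaling.

**(A)** $n\ge2$; $C\subset\mathbb B$ is closed and convex and contains a ball of radius $\rho>0$; $\|F\|\le1$ on $C$; and $F$ is $L$-Lipschitz on $C$, with $L\ge1$.

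**Definition 2.1.** For $z\in C$ let $\operatorname{gap}(z):=\max_{y\in C}\langle F(z),z-y\rangle$. The point $z$ is an $\varepsilon$-solution iff $\operatorname{gap}(z)\le\varepsilon$.

**Definition 2.2.** A convex set $K\subset C$ is $\varepsilon$-trivial iff
$$|\langle F(x),x'-x''\rangle|\le\varepsilon,\quad\forall x,x',x''\in K.$$

Thus $K$ is $0$-trivial iff each of its points is a trivial solution of $\mathrm{VI}(F,K)$ in the sense of [2]. An $\varepsilon$-solution $z$ is $\varepsilon$-linked iff the segment $[x^*,z]$ is $\varepsilon$-trivial for every $x^*\in S_M$.

**Definition 2.3.** Let $1\le\mu_1\le\mu_2\le\cdots$, $M_0:=1$ and $M_k:=\mu_1\cdots\mu_k$. The class $\mathcal C(\mu)$ consists of the mappings $F$ that are $C^\infty$ near $C$ and satisfy
$$\|\partial_u^kF(x)\|\le M_k,\quad\forall x\in C,\ \|u\|=1,\ k\ge0.$$
It is quasi-analytic iff $\sum_k1/\mu_k=\infty$. For $\varepsilon\in(0,1)$ put $\ell:=\lceil\ln(1/\varepsilon)\rceil$ and
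$$N(\varepsilon):=\inf\Big\{N:\sum_{q=\ell+1}^N\frac1{\mu_q}\ge6\Big\}.$$

In a quasi-analytic class $N(\varepsilon)$ is finite for every $\varepsilon$. It does not depend on $n$.

**Definition 2.4.** Let $\varepsilon,\alpha\in(0,1)$. A number $\omega\in(0,\varepsilon]$ is a Remez threshold of $F$ for $(\varepsilon,\alpha)$ iff the following holds for all $x,w\in C$ and $v\in\mathbb B$. If
$$g(s):=\langle F(x+s(w-x)),v\rangle \tag{2.1}$$
satisfies $|g|\le\omega$ on a closed subset of $[0,1]$ of measure at least $\alpha$, then $|g|\le\varepsilon$ on $[0,1]$.

**Proposition 2.1.** Let $F=\nabla f$ and $x^*\in S_M$. Then $x^*$ minimizes $f$ on $C$, and every $\varepsilon$-linked solution $z$ satisfies $f(z)\le f(x^*)+\varepsilon$.

*Proof.* For $z\in C$,
$$f(z)-f(x^*)=\int_0^1\langle F(x^*+s(z-x^*)),z-x^*\rangle\,ds.$$
The integrand is nonnegative by (1.2), and at most $\varepsilon$ under (1.3). □

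**Example 2.1.** (1) Let $C=[-2,2]$ and $F(x)=x(x-1)^2$, so that $S_M=\{0\}$. Run the exact algorithm of [2] with step size $1$ from $x^0=2$. Since $F'\ge-1/3$, the proximal equation has a unique solution $y^k$, and $1<y^k<x^k$. The newest cut is the most violated one, so $x^{k+1}=y^k$. Hence $x^k\to1$, where the potential exceeds its minimum by $1/12$.

(2) Let $h\ge0$ be a form of degree $d$, let $a\in C$, and put $f(x)=(h(x-a)-1)^3$. By Euler's identity,
$$\langle\nabla f(y),y-a\rangle=3d\,(h(y-a)-1)^2h(y-a)\ge0,$$
so $a\in S_M$. The whole hypersurface $h(x-a)=1$ consists of nonoptimal stationary points, and the sublevel sets of $f$ need not be convex.

The next three facts are classical.

**Lemma 2.1.** (a) (Markov) A polynomial $g$ of degree at most $r$ satisfies $\max_{[0,1]}|g'|\le2r^2\max_{[0,1]}|g|$.

(b) [14, Theorem 1.3.5] Let $a_0\ge a_1\ge\cdots>0$ have a finite sum. There is a $C^\infty$ function $\psi\ge0$ with integral $1$, supported in $[0,\sum a_k]$, such that $|\psi^{(k)}|\le2^k/(a_0\cdots a_k)$ for all $k\ge0$.

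(c) [15] If a graph has adjacency matrix $A$ and independence number at most $k$, then $u^\top(I+A)u\ge(\sum_iu_i)^2/k$ for all $u\ge0$.

The following lemma is the shallow-cut ellipsoid update [10].

**Lemma 2.2.** Let $n\ge2$, $\|p\|=1$, and
$$\lambda:=\frac1{2n},\quad\theta:=\frac1{2(n+1)},\quad\chi:=\Big(\frac{n^2-1/4}{n^2-1}\Big)^{1/2},\quad R_p:=\chi I+(1-\theta-\chi)pp^\top.$$
Then $\{u\in\mathbb B:\langle p,u\rangle\le\lambda\}\subset-\theta p+R_p\mathbb B$ and $0<\det R_p\le e^{-1/(8(n+1))}$.

*Proof.* For $u\in\mathbb B$ and $t=\langle p,u\rangle$,
$$\|R_p^{-1}(u+\theta p)\|^2\le\frac{(t+\theta)^2}{(1-\theta)^2}+\frac{1-t^2}{\chi^2}.$$
The right side is convex in $t$ and equals $1$ at $t=-1$ and at $t=\lambda$. This gives the inclusion. Also $\det R_p=(1-\theta)\chi^{n-1}$, whose logarithm is at most $-\theta+3/(8(n+1))=-1/(8(n+1))$. □

**Lemma 2.3.** Let $J$ be a closed interval of length $h$, let $\alpha\in(0,1)$ and let $g\in C^N(J)$. Suppose that $|g|\le\omega$ on a closed set $S\subset J$ of measure at least $\alpha h$. Then, for $0\le j<N$,
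$$\max_J|g^{(j)}|\le\omega\Big(\frac{2e}\alpha\Big)^N\Big(\frac Nh\Big)^j+h^{N-j}\max_J|g^{(N)}|.$$

*Proof.* For $1\le i\le N$, let $t_i$ be the least $t$ such that $S\cap(-\infty,t]$ has measure $i\alpha h/N$. Then $t_i\in S$ and $t_{i+1}-t_i\ge\alpha h/N$. Let $P$ be the polynomial of degree less than $N$ that interpolates $g$ at these points.

By Rolle's theorem, each derivative of $g-P$ of order less than $N$ has a zero in $J$. Repeated integration gives $|g^{(j)}-P^{(j)}|\le h^{N-j}\max_J|g^{(N)}|$. By Lagrange's formula,
$$|P^{(j)}|\le\omega\sum_{i=1}^N\frac{(N-1)!}{(N-1-j)!}\cdot\frac{h^{N-1-j}}{(\alpha h/N)^{N-1}(i-1)!(N-i)!}=\frac{\omega(2N/\alpha)^{N-1}}{h^j(N-1-j)!}.$$
It remains to use $N^{N-1-j}/(N-1-j)!\le e^N$. □

**Lemma 2.4.** Let $C\subset\mathbb B$. The following numbers are Remez thresholds for $(\varepsilon,\alpha)$:

(a) $\omega=\varepsilon(\alpha/(2e))^{r+1}$, if $F$ is a polynomial mapping of degree at most $r$;

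(b) $\omega=(\alpha/(80N\mu_N))^N$, if $F\in\mathcal C(\mu)$ and $N:=N(\varepsilon)<\infty$.

*Proof.* For (a), apply Lemma 2.3 with $N=r+1$, $h=1$ and $j=0$.

For (b), note that $\omega\le e^{-N}\le\varepsilon$. Since $\|w-x\|\le2$, the function (2.1) satisfies $|g^{(k)}|\le2^kM_k$. Following Bang, put
$$\Phi(s):=\sup_{j\ge0}\frac{|g^{(j)}(s)|}{(2e)^jM_j}.$$

Split $[0,1]$ into intervals of length $h=1/\lceil12\mu_N\rceil$, so that $12\mu_N\le1/h\le13\mu_N$. In one of them, $|g|\le\omega$ on a closed set of measure at least $\alpha h$. On that interval Lemma 2.3 gives, for $j<N$,
$$\frac{|g^{(j)}|}{(2e)^jM_j}\le\omega\Big(\frac{13N\mu_N}\alpha\Big)^N+e^{-j}(2\mu_Nh)^{N-j}\le\Big(\frac{13}{80}\Big)^N+\frac e6\,e^{-N}\le e^{-N}.$$
For $j\ge N$ the same quotient is at most $e^{-j}$. Hence $\Phi\le e^{-N}$ at some point.

We claim that for $q\ge1$ and $s,t\in[0,1]$,
$$\Phi(s)\le e^{-q}\ \text{ and }\ |t-s|\le\frac1{2e\mu_q}\quad\Longrightarrow\quad\Phi(t)\le e^{1-q}. \tag{2.2}$$
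Only the indices $j<q$ need to be checked. Taylor's formula, with the remainder bounded through $|g^{(q)}|\le2^qM_q$, gives
$$|g^{(j)}(t)|\le e^{-q}\sum_{i=0}^{q-j}(2e)^{j+i}M_{j+i}\frac{|t-s|^i}{i!}\le e^{-q}(2e)^jM_j\exp(2e\mu_q|t-s|).$$
This proves (2.2).

Apply (2.2) successively with $q=N,N-1,\dots,\ell+1$. The permitted steps have total length at least $6/(2e)>1$. Therefore $|g|\le\Phi\le e^{-\ell}\le\varepsilon$ on $[0,1]$. □

## 3. Main Results

For an ellipsoid $E=c+B\mathbb B$ with $B$ nonsingular, we write $E':=c+\lambda B\mathbb B$, where $\lambda=1/(2n)$. We begin with the geometric fact behind the method.

**Proposition 3.1.** Let $A\subset E'$ be compact with $\operatorname{vol}A\ge\frac14\operatorname{vol}E'$. For every $x\in E$ there is $w\in A$ such that
$$\{s\in[0,1]:x+s(w-x)\in A\}$$
has measure at least $\alpha_n:=1/(32n^2)$.

*Proof.* The statement is affinely invariant, so let $E=\mathbb B$. For a unit vector $u$ put $A_u:=\{t\ge0:x+tu\in A\}$. Let $|A_u|$ be its measure and $b(u)$ its maximum, with $b(u)=0$ if $A_u$ is empty.

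If $b(u)>0$ and $(1-\lambda/n)b(u)\le t\le b(u)$, then $x+tu=(1-s)w+sx$ for some $w\in A$ and $0\le s\le\lambda/n$. Hence $\|x+tu\|\le\lambda(1+1/n)$. Integrating in polar coordinates about $x$, we get
$$\frac{1-(1-\lambda/n)^n}n\int b(u)^n\,du\le(1+1/n)^n\operatorname{vol}E'\le3\operatorname{vol}E'.$$
Since $1-(1-\lambda/n)^n\ge1-e^{-\lambda}\ge3\lambda/4$, it follows that
$$\int b(u)^n\,du\le8n^2\operatorname{vol}E'. \tag{3.1}$$

Suppose that $|A_u|<\alpha_nb(u)$ whenever $b(u)>0$. These directions have positive measure, so by (3.1)
$$\operatorname{vol}A\le\int|A_u|\,b(u)^{n-1}du<\alpha_n\int b(u)^ndu\le\tfrac14\operatorname{vol}E',$$
contrary to the hypothesis. Thus $|A_u|\ge\alpha_nb(u)>0$ for some $u$, and we take $w=x+b(u)u$. □

**Algorithm 1.** (Hybrid ellipsoid-proximal point algorithm)

Step 0. Choose $\eta,\delta\in(0,1)$. Set $\beta=1/(2L)$, $c^0=0$, $B_0=I$, $k=0$, and
$$T:=1+\Big\lfloor8n(n+1)\ln\frac2{\rho\eta^2}\Big\rfloor,\qquad m:=\Big\lceil\log_2\frac T\delta\Big\rceil. \tag{3.2}$$

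Step 1. Let $E_k:=c^k+B_k\mathbb B$. Draw independent uniform points $x\in E_k'$ until one is rejected or $m$ have been accepted, according to the following test.

- If $x\notin C$, reject $x$ and set $g^k=x-\Pi_C(x)$.
- If $x\in C$, compute
$$y=\Pi_C(x-\beta F(x)). \tag{3.3}$$
Accept $x$ if $\|x-y\|\le\eta$. Otherwise reject it and set $g^k=F(y)$.

If $m$ points have been accepted, stop. Return the last of them as $z$, together with $K:=C\cap E_k$.

Step 2. Put $p=B_k^\top g^k/\|B_k^\top g^k\|$ and compute
$$c^{k+1}=c^k-\theta B_kp,\qquad B_{k+1}=B_kR_p.$$
Increase $k$ by one. If $k=T$, stop and report that $S_M=\emptyset$. Otherwise go to Step 1.

**Remark 3.1.** (1) The point (3.3) satisfies $\langle y+\beta F(y)-x-\xi,w-y\rangle\ge0$ for all $w\in C$, where $\xi=\beta(F(y)-F(x))$ and $\|\xi\|\le\frac12\|x-y\|$. It is therefore an inexact proximal step of the kind used in [2].

(2) The algorithm draws at most $mT$ points. Each costs at most two evaluations of $F$, two projections, one uniform sample from $\mathbb B$ and $O(n^2)$ arithmetic operations, square roots included.

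Let $G_k$ be the set of points of $E_k'$ that the test would accept. It is a compact subset of $C$. The next proposition needs no smoothness beyond (A).

**Proposition 3.2.** Under (A), Algorithm 1 is well defined and has the following properties.

(a) $\operatorname{gap}(x)\le5L\eta$ for every $x\in G_k$.

(b) $S_M\subset E_k$ for every $k$. If $S_M\ne\emptyset$, the algorithm stops in Step 1.

(c) The probability of stopping in Step 1 at an index $k$ with $\operatorname{vol}G_k<\frac12\operatorname{vol}E_k'$ is at most $\delta$.

*Proof.* For $x\in C$, the projection (3.3) satisfies
$$\beta\langle F(x),y-w\rangle\le\langle x-y,y-w\rangle,\quad\forall w\in C. \tag{3.4}$$
If $x$ is accepted, then $\langle F(x),x-w\rangle\le\eta+2\eta/\beta\le5L\eta$. This proves (a).

If $x\in C$ is rejected, (3.4) with $w=x$ gives $\langle F(x),x-y\rangle\ge2L\|x-y\|^2$. By Lipschitz continuity,
$$\langle F(y),x-y\rangle\ge L\|x-y\|^2>\eta^2. \tag{3.5}$$
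So $g^k\ne0$ for both kinds of rejection, and Step 2 is well defined.

Fix $x^*\in S_M$ and put $C^*:=x^*+\frac{\eta^2}2(C-x^*)\subset C$. Every rejected point $x$ satisfies
$$\langle g^k,w-x\rangle\le0,\quad\forall w\in C^*. \tag{3.6}$$
For $x\notin C$ this is a property of the projection. For $x\in C$, (1.2) and (3.5) give $\langle g^k,x^*-x\rangle<-\eta^2$, while $\langle g^k,w-x^*\rangle\le\|w-x^*\|\le\eta^2$.

Suppose that $C^*\subset E_k$, which is true for $k=0$. Write $w\in C^*$ as $c^k+B_ku$ with $u\in\mathbb B$. Since $x\in E_k'$, (3.6) gives $\langle p,u\rangle\le\lambda$. By Lemma 2.2, $w\in E_{k+1}$. Hence $x^*\in C^*\subset E_k$ for all $k$, and
$$(\rho\eta^2/2)^nV_n\le\operatorname{vol}C^*\le\operatorname{vol}E_k\le e^{-k/(8(n+1))}V_n.$$
This forces $k<T$ and proves (b).

Given the past, an iteration with $\operatorname{vol}G_k<\frac12\operatorname{vol}E_k'$ accepts $m$ points with probability at most $2^{-m}\le\delta/T$. Summing over the iterations proves (c). □

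**Theorem 3.1.** Assume (A) and $S_M\ne\emptyset$. Let $\varepsilon\in(0,1)$, let $\omega$ be a Remez threshold of $F$ for $(\varepsilon/2,\alpha_n)$, and run Algorithm 1 with
$$\eta=\frac{\rho\,\omega}{40Ln^2}. \tag{3.7}$$
Then it returns an $\varepsilon$-solution $z$ and a convex set $K\supset S_M\cup\{z\}$. With probability at least $1-\delta$, both of the following hold.

(a) $K$ is $\varepsilon$-trivial. In particular, $z$ is $\varepsilon$-linked.

(b) If $x^*+\rho\mathbb B\subset C$ for some $x^*\in S_M$, then $\|F\|\le\varepsilon$ on $K$.

*Proof.* The first assertion follows from Proposition 3.2, since $5L\eta\le\varepsilon$. Let $E$ and $G$ be the sets $E_k$ and $G_k$ at the last iteration. With probability at least $1-\delta$ we have $\operatorname{vol}G\ge\frac12\operatorname{vol}E'$. We show that this inequality implies (a) and (b).

Fix $x,x',x''\in K$ with $v:=x'-x''\neq0$. Put $\tau:=1/(16n^2)$, $D:=C\cap E'$ and
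$$A:=\{y\in G:y+\tau v\in D,\ y-\tau v\in D\}.$$
To estimate the volume of this compact set, use affine coordinates in which $E=\mathbb B$. In these coordinates $v$ has length at most $2$. Each line parallel to $v$ meets the convex set $D$ in an interval. The points $y$ of that interval for which $y+\tau v$ or $y-\tau v$ leaves $D$ have total length at most $4\tau$. The unit ball contains a double cone over its equator, so $V_{n-1}\le nV_n/2$. Since $G\subset D\subset\lambda\mathbb B$, we obtain
$$\operatorname{vol}(G\setminus A)\le4\tau\lambda^{n-1}V_{n-1}\le4\tau n^2\operatorname{vol}E'=\tfrac14\operatorname{vol}E'.$$
Thus $\operatorname{vol}A\ge\frac14\operatorname{vol}E'$.

Return to the original coordinates. For $y\in A$, both points $y\pm\tau v$ lie in $C$. By Proposition 3.2(a),
$$|\langle F(y),v/2\rangle|\le\frac{5L\eta}{2\tau}=40Ln^2\eta\le\omega. \tag{3.8}$$
Choose $w\in A$ by Proposition 3.1. Then $x,w\in C$ and $v/2\in\mathbb B$. By (3.8), the function
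$$g(s)=\langle F(x+s(w-x)),v/2\rangle$$
satisfies $|g|\le\omega$ on a closed set of measure at least $\alpha_n$. Definition 2.4 gives $|g(0)|\le\varepsilon/2$, that is, $|\langle F(x),x'-x''\rangle|\le\varepsilon$. This proves (a).

Under the hypothesis of (b), every $y\in G$ satisfies
$$\rho\|F(y)\|\le\langle F(y),y-x^*\rangle+\rho\|F(y)\|=\max_{w\in x^*+\rho\mathbb B}\langle F(y),y-w\rangle\le5L\eta.$$
Hence $\|F\|\le\omega$ on $G$. For $x\in K$, apply Proposition 3.1 with $A=G$, and then Definition 2.4 with every unit vector $v$. This gives $\|F(x)\|\le\varepsilon/2$. □

**Corollary 3.1.** Under the assumptions of Theorem 3.1, the following hold with probability at least $1-\delta$.

(a) If $F=\nabla f$, then $f(z)\le\min_Cf+\varepsilon$.

(b) Let $x^*\in S_M$, $s>0$ and $\Sigma:=\{y\in C:\|y-x^*\|=s\}$. Suppose either that $\langle F(y),y-x^*\rangle>\varepsilon$ on $\Sigma$, or that $x^*+\rho\mathbb B\subset C$ and $\|F\|>\varepsilon$ on $\Sigma$. Then $\|z-x^*\|<s$.

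*Proof.* Part (a) follows from Proposition 2.1. If $\|z-x^*\|\ge s$, the segment $[x^*,z]\subset K$ meets $\Sigma$. This contradicts part (a) or part (b) of Theorem 3.1, respectively. □

**Remark 3.2.** The additional hypotheses in (b) concern one small sphere, and $F$ may have any number of other zeros outside it. If (1.2) is strict in a punctured neighborhood of $x^*$, compactness gives the first hypothesis for every small $s$ and a suitable $\varepsilon$. If $x^*$ is an isolated interior zero, it gives the second, after $\rho$ is decreased if necessary. If that zero has a nonsingular Jacobian, $\varepsilon$ can be taken proportional to $s$.

We now insert the thresholds of Lemma 2.4.

**Theorem 3.2.** Let $n\ge2$, let $C$ be as in (A), and suppose that $\|F\|\le1$ on $C$ and $S_M\ne\emptyset$. Algorithm 1 attains the conclusions of Theorem 3.1 and Corollary 3.1 with at most $2T\lceil\log_2(T/\delta)\rceil$ evaluations of $F$, where:

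(a) $T=O\big(n^2(r\ln n+\ln(1/(\rho\varepsilon)))\big)$, if $F$ is a polynomial mapping of degree at most $r$, $r\ge1$;

(b) $T=O\big(n^2(N\ln(nN\mu_N)+\ln(1/\rho))\big)$, if $F\in\mathcal C(\mu)$ and $N:=N(\varepsilon/2)<\infty$.

The implied constants are absolute.

*Proof.* In case (a), Lemma 2.1(a) applied to (2.1) gives $\|DF(x)(w-x)\|\le2r^2$ for all $x,w\in C$. Use this for two antipodal points $w$ of the inscribed ball and subtract. We get
$$\|DF(x)\|\le2r^2/\rho,\quad\forall x\in C. \tag{3.9}$$
So (A) holds with $L=2r^2/\rho$. In case (b) it holds with $L=\mu_1\le\mu_N$. Substituting Lemma 2.4 into (3.7) and (3.2) gives the two bounds. □

**Remark 3.3.** If $\mu_k=\gamma$ for all $k$, as for mappings of exponential type, then $N(\varepsilon)=\lceil\ln(1/\varepsilon)\rceil+\lceil6\gamma\rceil$. If $\mu_k=\gamma k$, as for analytic mappings, then $N(\varepsilon)=O(e^{6\gamma}\ln(2/\varepsilon))$. In both cases the cost is polynomial in $n$ and $\ln(1/\varepsilon)$ for fixed $\gamma$. In the first case it is also polynomial in $\gamma$.

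We next show that quasi-analyticity is the exact condition. Take $C=\mathbb B$. Let $Q_\mu(n,\varepsilon)$ be the least $Q$ for which some randomized algorithm, using at most $Q$ evaluations, returns an $\varepsilon$-linked solution with probability at least $2/3$ for every $F\in\mathcal C(\mu)$ with $S_M\ne\emptyset$.

**Theorem 3.3.** Let $n\ge2$.

(a) If $\sum1/\mu_k=\infty$, then $Q_\mu(n,\varepsilon)=O(n^2\ln^2n)$ for every $\varepsilon\in(0,1)$, with a constant depending only on $\mu$ and $\varepsilon$.

(b) If $\sum1/\mu_k<\infty$, there is $\varepsilon_0>0$, depending only on $\mu$, such that $Q_\mu(n,\varepsilon)\ge\frac23\,2^n-1$ for all $\varepsilon<\varepsilon_0$. This bound holds even for finding an $\varepsilon$-global minimizer when $F$ is a gradient and its unique Minty solution is an interior zero with positive definite Jacobian.

*Proof.* Part (a) is Theorem 3.2(b) with $\rho=1$ and $\delta=1/3$.

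For (b) we hide a small well in a flat region, the usual device for lower bounds such as that of [4]. The well must lie in $\mathcal C(\mu)$ and have a depth independent of $n$.

Put $\sigma:=\max\{1,\sum1/\mu_k\}$ and $\kappa:=1/(288\sigma)$. Since $\mu$ is nondecreasing,
$$\mu_k\ge k/\sigma,\quad\forall k\ge1. \tag{3.10}$$
Let $a_0=b$ and $a_k=\min\{b,2/(\kappa\mu_k)\}$ for $k\ge1$. By dominated convergence we can fix $b>0$ with $\sum a_k\le1/16$. Only finitely many $a_k$ equal $b$. Translate the function of Lemma 2.1(b) and multiply it by a small positive constant. This gives $\psi\ge0$, supported in $[-1/16,1/16]$, with $\psi(0)>0$ and
$$|\psi^{(k)}|\le\frac{\kappa^kM_k}{2+\sigma},\quad\forall k\ge0. \tag{3.11}$$

For $\|a\|\le1/2$ define
$$f_a(x):=\frac12\int_0^{\|x-a\|^2}\psi(t)\,dt,\qquad F_a(x):=\nabla f_a(x)=\psi(\|x-a\|^2)(x-a).$$
The point $a$ is a Minty solution, and $DF_a(a)=\psi(0)I$. It is the only minimizer of $f_a$, hence the only Minty solution. For $\|x-a\|\ge1/4$ we have $F_a(x)=0$ and
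$$f_a(x)-f_a(a)=\varepsilon_0:=\frac12\int_0^{1/16}\psi(t)\,dt>0.$$

We check that $F_a\in\mathcal C(\mu)$. For $x\in\mathbb B$ and $\|u\|=1$, let $q(s)=\|x+su-a\|^2$, so that $|q'(0)|\le3$ and $q''=2$. The chain rule gives
$$(\psi\circ q)^{(k)}=\sum_{0\le j\le k/2}\frac{k!}{j!\,(k-2j)!}\,(q')^{k-2j}\,\psi^{(k-j)}(q).$$
For $k\ge1$ the sum has at most $2^k$ terms, and $k!/(j!(k-2j)!)\le2^kk^j$. By (3.10), $k^jM_{k-j}\le(2\sigma)^jM_k$. Together with (3.11), this yields
$$|(\psi\circ q)^{(k)}(0)|\le12^k(2\sigma\kappa)^{k/2}\frac{M_k}{2+\sigma}=\frac{M_k}{2+\sigma},$$
which also holds for $k=0$. Thus $\|F_a\|\le1$ on $\mathbb B$. For $k\ge1$, Leibniz's rule and (3.10) give
$$\|\partial_u^kF_a(x)\|\le\frac{\frac32M_k+kM_{k-1}}{2+\sigma}\le M_k.$$

Finally, draw $a$ uniformly from $\frac12\mathbb B$ and fix the random choices of an algorithm that uses at most $Q$ evaluations. When all answers are zero, its queries and output form a set of at most $Q+1$ points independent of $a$. If each of them is farther than $1/4$ from $a$, the algorithm behaves identically on $F_a$. Its output is then not an $\varepsilon$-global minimizer, and by Proposition 2.1 it is not $\varepsilon$-linked. A fixed point is within $1/4$ of $a$ with probability at most $2^{-n}$. Averaging over the random choices, we find an $a$ for which the success probability is at most $(Q+1)2^{-n}$. □

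The randomization in Step 1 is essential.

**Theorem 3.4.** Let $C=\mathbb B$, $r\ge1$ and $\varepsilon<1/(64r^4)$. Suppose that a deterministic algorithm, using at most $Q$ evaluations, returns an $\varepsilon$-linked solution for every polynomial mapping $F$ of degree at most $2r+1$ with $\|F\|\le1$ on $C$ and $S_M\ne\emptyset$. Then $Q\ge\binom{n+r}r-1$.

*Proof.* Run the algorithm on the zero mapping and let $z$ be its output. If $Q+1<\binom{n+r}r$, some nonzero polynomial $P$ of degree at most $r$ vanishes at $z$ and at all the queries. Normalize it and choose $a\in\mathbb B$ so that $P(a)=\max_{\mathbb B}|P|=1$. The mapping
$$F(x)=\tfrac12P(x)^2(x-a)$$
is admissible, with $a\in S_M$, and the algorithm returns $z$ on it as well.

As in (3.9), $P$ is $2r^2$-Lipschitz on $\mathbb B$. So $\|z-a\|\ge1/(2r^2)$, and $P(y)\ge1/2$ at the point $y\in[a,z]$ with $\|y-a\|=1/(4r^2)$. Therefore $\langle F(y),z-a\rangle\ge1/(64r^4)>\varepsilon$, a contradiction. □

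For $r=n$ and $\varepsilon=1/(65n^4)$, deterministic algorithms thus need at least $2^n-1$ evaluations. Algorithm 1 with $\delta=1/3$ needs $O(n^3\ln^2n)$.

The last result explains why Theorem 3.1 produces a trivial set containing $S_M$ rather than a point of $S_M$. It is stated in the Turing model, without the scaling in (A). Deciding the Minty condition is coNP-complete [4]; here the condition is given as a promise. The proof uses the self-reduction argument of Selman [16].

**Theorem 3.5.** Unless $\mathrm P=\mathrm{NP}$, no deterministic polynomial-time algorithm solves the following problem. Given a rational polytope $C$ and a rational affine mapping $F$ with $S_M\ne\emptyset$, find $x\in C$ such that
$$\langle F(y),y-x\rangle\ge-1/3,\quad\forall y\in C. \tag{3.12}$$
Unless $\mathrm{NP}\subset\mathrm{BPP}$, no bounded-error randomized polynomial-time algorithm solves it either.

*Proof.* Let $\varphi_1,\varphi_2$ be CNF formulas, each with $k\ge2$ clauses. For each formula, form the graph on its literal occurrences in which two occurrences are adjacent if they share a clause or are contradictory. Its independence number is at most $k$, with equality iff the formula is satisfiable. Let $A_1,A_2$ be the adjacency matrices, let $\mathbf 1$ denote a vector of ones, and put
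$$H_i:=k(k-1)(I+A_i)-k\mathbf 1\mathbf 1^\top.$$
Write $|u|=\mathbf 1^\top u$ for $u\ge0$. By Lemma 2.1(c), $u^\top H_iu\ge-|u|^2$ for all $u\ge0$, and $u^\top H_iu\ge0$ if $\varphi_i$ is unsatisfiable.

Define
$$C:=\{(t,u,w):0\le t\le1,\ u\ge0,\ w\ge0,\ |u|\le1,\ |w|\le1\},$$
$$F(t,u,w):=\big(|w|-|u|,\ H_1u+t\mathbf 1,\ H_2w+(1-t)\mathbf 1\big).$$
For $y=(t,u,w)$ and $x^*=(t^*,0,0)$ we have
$$\langle F(y),y-x^*\rangle=u^\top H_1u+w^\top H_2w+t^*|u|+(1-t^*)|w|. \tag{3.13}$$

Suppose that only $\varphi_1$ is satisfiable. By (3.13), $(1,0,0)\in S_M$. Let $\bar u$ be the uniform probability vector on an independent set of size $k$ in the first graph. Every other vertex has a neighbor in this set, so $(I+A_1)\bar u\ge\mathbf 1/k$, with equality on the set. Hence $H_1\bar u+\mathbf 1$ is nonnegative and orthogonal to $\bar u$. If $x=(t_0,u_0,w_0)$ satisfies (3.12), the choice $y=(1,\bar u,0)$ gives
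$$-1/3\le t_0-1-\langle H_1\bar u+\mathbf 1,u_0\rangle\le t_0-1.$$
Thus $t_0\ge2/3$. By symmetry, if only $\varphi_2$ is satisfiable, then $S_M\ne\emptyset$ and $t_0\le1/3$.

Given an algorithm for (3.12), stop it when its time bound is reached. Select $\varphi_1$ if it has returned a point with $t_0>1/2$, and select $\varphi_2$ otherwise. The selected formula is satisfiable whenever at least one of the two is. Apply this selection to $\varphi\wedge X$ and $\varphi\wedge\neg X$ for each variable $X$ of a formula $\varphi$ in turn, replacing $\varphi$ by the selected formula. If $\varphi$ is satisfiable, this produces a satisfying assignment in polynomial time. For a randomized algorithm, make each selection by a majority vote over polynomially many runs. □

In this construction the segment $\{(t,0,0):0\le t\le1\}$ is $0$-trivial and consists of solutions of (1.1). The difficulty lies entirely in choosing a point inside a trivial set.
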